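# Along Nested Windows, Functional Canonical Weight Functions Exist Only for a Thin Set of Correlations

Claude

*Autonomous unpublished manuscript*

The canonical weight functions of two square integrable processes are known to exist under a summability condition on their Karhunen–Loève coefficients. We determine how far existence can persist when the processes are restricted to a nested family of observation windows. For every pair of processes, the canonical correlations attained by square integrable weight functions on some window of the family form a Lebesgue null set. For pairs with $p$-summable covariance eigenvalues, $0<p\le1$, a majorizing measure condition characterizes exactly the sets of values that can all be attained along one family. Under a power bound on prediction errors, we obtain a lower bound for the norms of the weight functions on $[0,t]$. For the first component, Gaussian examples match it up to a constant factor and an additive term. When both endpoints of an interval vary, the null set property of the first canonical correlation holds for mean square Hölder order $1/2$ and can fail for every smaller order.

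*Key words:* Canonical correlation, covariance operator, functional data analysis, inverse problem, majorizing measure, Sard's theorem

## 1. Introduction

The interval on which a sample of curves is recorded is often a matter of convenience. A longitudinal study ends on a chosen date, and an analysis may be repeated as follow-up accumulates, as in the time-varying regression of Müller and Zhang (2005). One would therefore like the targets of the analysis to exist for a whole range of observation windows. For functional canonical analysis, these targets are the canonical correlations and their weight functions.

Leurgans, Moyeed and Silverman (1993) showed that sample canonical analysis of curves requires regularization. He, Müller and Wang (2003), cited below as HMW, showed that even the population weight functions may fail to be square integrable, and gave a sufficient condition for their existence. Conditions of this type are used for functional regression by He et al. (2010) and for several sets of curves by Yamamoto and Terada (2026). Cupidon et al. (2008) regularize the population problem, while Eubank and Hsing (2008) admit canonical variables that have no $L_2$ weight function. All of this work concerns fixed index sets.

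Endpoints are known to cause difficulties in special cases. For rational spectra and for certain other explicit kernels, solutions of covariance equations on an interval typically contain point masses at its ends (Zadeh and Ragazzini, 1950; Kailath, 1966). Kneip and Liebl (2020) observed that the optimal reconstruction of a curve from a fragment is generally not a regression operator, since it must reproduce the boundary value. Hall and Hooker (2016) discuss a related difficulty for truncated linear models. We are not aware of a result that covers arbitrary covariances or that describes the exceptional windows.

We address two questions. The first is how many values a canonical correlation can take, along nested windows, while its weight functions exist. Square integrability alone forces these values into a null set, and we identify exactly which sets are possible. In particular, neither the condition of HMW nor any other sufficient condition can hold throughout a nested family on which a canonical correlation varies continuously and is not constant. The second question is how large the weight functions of smooth processes must be on a given window. The answer shows that they exist only where the canonical correlation is flat as the window shrinks. Our results are thus analogous to the theorem of Sard (1942) on critical values and to the example of Whitney (1935) that limits it.

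Section 2 introduces the notation. The characterization is stated in Section 3, the lower bound and its converse in Section 4, and the result for two free endpoints in Section 5. Section 6 contains the proofs, and an appendix lists the standard facts on which they rely.

## 2. Canonical Correlation for Restricted Processes

Let $X\in L_2(T_1)$ and $Y\in L_2(T_2)$ be real, centered, jointly measurable processes with $E\|X\|^2+E\|Y\|^2<\infty$. The index sets carry $\sigma$-finite measures for which the spaces $L_2(T_i)$ are separable. The covariance and cross-covariance operators are $R_{XX},R_{YY},R_{XY},R_{YX}$, and $\lambda_{Xi},\lambda_{Yi}$ are the eigenvalues of the first two.

A *window* is a pair $S=(S_1,S_2)$ of measurable sets $S_i\subset T_i$. A family of windows is *nested* if it is totally ordered by componentwise inclusion. Let $H_X(S)$ be the closure in $L_2(\Omega)$ of $\{\langle u,X\rangle:u\in L_2(S_1)\}$, define $H_Y(S)$ likewise, and let $P_S,Q_S$ be the orthogonal projections onto these spaces. The *canonical correlations on $S$* are

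$$\rho_k(S)=s_k(P_SQ_S),\qquad k\ge1,$$

where $s_k$ is the $k$-th singular value (see the Appendix). If $S'\subset S$, then $P_{S'}Q_{S'}=P_{S'}(P_SQ_S)Q_{S'}$, so that

$$\rho_k(S')\le\rho_k(S).\tag{1}$$

We say that $\rho=\rho_k(S)>0$ is *attained* on $S$ if there are weight functions $u\in L_2(S_1)$ and $v\in L_2(S_2)$ such that $U=\langle u,X\rangle$ and $V=\langle v,Y\rangle$ satisfy

$$EU^2=EV^2=1,\qquad P_SV=\rho U,\qquad Q_SU=\rho V.\tag{2}$$

The last two equations are the usual relations $R_{XY}v=\rho R_{XX}u$ on $S_1$ and $R_{YX}u=\rho R_{YY}v$ on $S_2$. We say that *the first $k$ canonical pairs exist* if $\rho_1(S),\dots,\rho_k(S)$ are attained with orthonormal $U_1,\dots,U_k$ and orthonormal $V_1,\dots,V_k$. This is the case when the first $k$ successive maximization problems of canonical analysis have solutions in $L_2$ with positive values.

Let $\xi_i,\zeta_j$ be the nonzero Karhunen–Loève coefficients of the processes restricted to $S$, and put

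$$\Phi(S)=\sum_{i,j}\operatorname{Corr}^2(\xi_i,\zeta_j)=\sum_k\rho_k(S)^2,\qquad 
\Sigma(S)=\sum_{i,j}\operatorname{Corr}^2(\xi_i,\zeta_j)\Big(\frac1{E\xi_i^2}+\frac1{E\zeta_j^2}\Big).$$

The following is Condition 4.5 of HMW, applied on $S$.

**Condition 2.1** $\Sigma(S)<\infty$.

It implies $\Phi(S)<\infty$, and by Theorem 4.8 of HMW all positive canonical correlations on $S$ are then attained. Whenever $P_SQ_S$ is compact, with singular system $(\rho_k,U_k,V_k)$, $\rho_k>0$, we have

$$\Sigma(S)=\sum_k\rho_k^2\big(\|u_k\|^2+\|v_k\|^2\big).\tag{3}$$

Here $\|u_k\|^2=\sum_i(E[U_k\xi_i])^2/(E\xi_i^2)^2$ is the least squared norm of a weight function for $U_k$, and is infinite if there is none. Equation (3) follows from $\sum_j(E[\xi_i\zeta_j])^2/E\zeta_j^2=\|Q_S\xi_i\|^2=\sum_k\rho_k^2(E[U_k\xi_i])^2$ and its counterpart for $Y$.

**Example 2.2** If $T_2$ is a single point, a positive $\rho_1(S)$ is attained exactly when the best linear predictor of the scalar $Y$ has a square integrable slope function. Let $X$ be Brownian motion and $Y=\int_0^1X(r)\,dr$. The predictor based on $[0,t]$ is $\int_0^tX(r)\,dr+(1-t)X(t)$, and $\rho_1^2=1-(1-t)^3$. A weight function exists only at $t=1$, the one point where the derivative of $\rho_1$ vanishes.

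## 3. Existence of canonical weight functions on nested windows

For a nested family $\mathcal S$, define the set of attained correlations

$$\mathcal A(X,Y,\mathcal S)=\{\rho_k(S):\ k\ge1,\ S\in\mathcal S,\ \rho_k(S)\text{ is attained on }S\}\subset(0,1].$$

For $0<p\le1$ we consider pairs with

$$\sum_i\big(\lambda_{Xi}^p+\lambda_{Yi}^p\big)<\infty.\tag{4}$$

Every square integrable pair satisfies (4) with $p=1$. Write $B(x,r)=[x-r,x+r]$.

**Definition 3.1** A set $F\subset[0,1]$ is *$p$-thin* if there is a Borel probability measure $\nu$ on $[0,1]$ such that

$$G_\nu(x)=\sum_{j\ge0}\left(\frac{2^{-jp}}{\nu(B(x,2^{-j}))}\right)^{1/(1+p)}<\infty\qquad\text{for every }x\in F.$$

Mixing measures shows that a countable union of $p$-thin sets is $p$-thin. For $p=1$, a uniform bound on $G_\nu$ is the majorizing measure condition that governs almost sure convergence of general orthogonal series (Paszkiewicz, 2010; Bednorz, 2013).

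When $T_1=T_2=[0,1]$ with Lebesgue measure, we abbreviate the window $([0,t],[0,t])$ to $t$. The main result is the following.

**Theorem 3.2** *Let $0<p\le1$ and $F\subset(0,1]$. The following are equivalent:*

(a) *$F\subset\mathcal A(X,Y,\mathcal S)$ for some pair satisfying (4) and some nested family $\mathcal S$;*

(b) *$F$ is $p$-thin;*

(c) *there is a jointly Gaussian pair on $[0,1]$ satisfying (4), with $\rho_1(t)=t$ and $\rho_2(t)=0$ for all $t$, for which Condition 2.1 holds on $[0,t]$ for every $t\in F$.*

The implication from (a) to (b) requires no continuity of the processes, no compactness of $P_SQ_S$ and no separation between canonical correlations. By (c), Condition 2.1 already reaches every set of values that can be reached at all. Weakening it cannot enlarge this class of sets.

**Corollary 3.3** *Let $X,Y$ be square integrable and let $\mathcal S$ be nested.*

(a) *The set $\mathcal A(X,Y,\mathcal S)$ is Lebesgue null. Under (4), its packing and Hausdorff dimensions are at most $p$.*

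(b) *Suppose $\mathcal S=(S_t)_{0\le t\le1}$ is increasing, and let $f(t)=\rho_k(S_t)$. The set of $t$ for which $f(t)$ is attained on $S_t$ is null for the continuous part of the measure $df$. In particular, $f'=0$ almost everywhere on this set.*

(c) *If, in the setting of (b), $f(t)$ is zero or attained for all but countably many $t$, then $f$ is a pure jump function.*

Thus, if a canonical correlation has a positive derivative almost everywhere, its weight functions fail to exist on almost every window. By Example 2.2, the same holds for slope functions in scalar-on-function regression. The corollary places no restriction on a constant $f$, such as arises on $(0,1]$ for analytic processes.

Not every compact null set can occur in Theorem 3.2.

**Example 3.4** For $\gamma>0$, let $F$ be the symmetric Cantor set whose $n$-th generation consists of $2^n$ intervals of length $\ell_n=2^{-n/p}(n+1)^{-\gamma}$. It is Lebesgue null and has dimension $p$. We show in Section 6 that it is $p$-thin if and only if $\gamma>1+1/p$. Hence the dimension bound in Corollary 3.3 is sharp. For $p=1$ and $0<\gamma\le2$, no square integrable pair attains all values of $F\setminus\{0\}$ along a nested family.

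## 4. Lower bounds for canonical weight functions

In this section $T_1=T_2=[0,1]$ with Lebesgue measure, the windows are $[0,t]$, and $\alpha>0$.

**Condition 4.1** There is $L>0$ such that, for $0<s<r\le1$, the prediction errors in $L_2(\Omega)$ satisfy

$$\operatorname{dist}(X(r),H_X(s))\le L(r-s)^\alpha,\qquad \operatorname{dist}(Y(r),H_Y(s))\le L(r-s)^\alpha.$$

A process is of class $C^\alpha$ if it has $n=\lceil\alpha\rceil-1$ mean square derivatives, the $n$-th being mean square Hölder of order $\alpha-n$. Such processes satisfy Condition 4.1 by Taylor's formula, since $X(s)$ and its derivatives at $s$ lie in $H_X(s)$.

For a nondecreasing function $f$, put

$$J_\alpha f(t)=\int_0^t\frac{f(t)-f(s)}{(t-s)^{2+2\alpha}}\,ds.$$

**Theorem 4.2** *Assume Condition 4.1.*

(a) *If the first $k$ canonical pairs exist on $[0,t]$, their weight functions satisfy*

$$\rho_1(t)\sum_{i=1}^k\big(\|u_i\|^2+\|v_i\|^2\big)\ \ge\ \frac1{6L^2}\sum_{i=1}^kJ_\alpha\rho_i(t).$$

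*In particular, $\rho_k(t)-\rho_k(t-h)=o(h^{1+2\alpha})$ as $h\downarrow0$.*

(b) *If $\Phi(t)<\infty$, then $\Sigma(t)\ge J_\alpha\Phi(t)/(4L^2)$.*

The function $\rho_1$ is always nondecreasing and left continuous, with $\rho_1(0)=0$. Every such function with values in $[0,1]$ occurs for a pair in which the obstruction of Theorem 4.2 is the only one.

**Theorem 4.3** *Let $m:[0,1]\to[0,1]$ be nondecreasing and left continuous, with $m(0)=0$. There is a jointly Gaussian pair satisfying Condition 4.1, and of class $C^\alpha$ if $\alpha$ is not an integer, with $\rho_1=m$, $\rho_2=0$ and the following property. For every $t$ with $m(t)>0$,*

$$\rho_1(t)\text{ is attained}\iff\Sigma(t)<\infty\iff J_\alpha m(t)<\infty,$$

*and in this case there are weight functions with*

$$\rho_1(t)\big(\|u_1\|^2+\|v_1\|^2\big)\le C\big(J_\alpha m(t)+m(t)\,t^{-1-2\alpha}\big).$$

*The constants $L$ and $C$ depend only on $\alpha$.*

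## 5. Windows with two free endpoints

The family of all subintervals is not nested. Whether the null set property survives depends on smoothness, and the threshold is the smoothness of Brownian motion. Both processes are restricted here to the same subinterval of a compact interval with Lebesgue measure.

**Theorem 5.1**

(a) *Let $X,Y$ be of class $C^{1/2}$ and let $k\ge1$. The values $\rho_k(S)$, over all subintervals $S$ on which the first $k$ canonical pairs exist, form a Lebesgue null set.*

(b) *For every $0<\alpha<1/2$ there is a jointly Gaussian pair of class $C^\alpha$ on $[-1,1]$ such that each number in $(0,1]$ is the first canonical correlation on some subinterval where Condition 2.1 holds.*

## 6. Auxiliary results and proofs

Throughout, $q=p/(1+p)$, so that $G_\nu(x)=\sum_j2^{-jq}\nu(B(x,2^{-j}))^{q-1}$. For operators, $\|\cdot\|_r$ is the Schatten quasi-norm.

The first three results give the necessity of thinness. The main point is that the equations (2) express the kernel $\max(x,y)$ as a quotient of two kernels with fast spectral decay. This forces fast decay on the Brownian kernel $\min(x,y)$, which is possible only on thin sets.

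Fix an integer $b$ with $b^q\ge8$. Let $\mathcal D$ consist of the intervals $(lb^{-j},(l+1)b^{-j}]\subset(0,1]$, $j\ge0$, and put

$$\Psi(\nu)=\sum_{I\in\mathcal D}\big(|I|\,\nu(I)\big)^q.$$

Comparisons of such sums with Schatten norms are familiar from Luecking (1987). The separate treatment of the heaviest subintervals below is in the spirit of Bednorz (2013).

**Lemma 6.1** *Let $\nu$ be a finitely supported probability measure on $(0,1]$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the kernel $\min(x,y)$ on $L_2(\nu)$. Then $\Psi(\nu)\le2+2b\,6^q\sum_i\sigma_i^q$.*

*Proof.* Define $A:L_2[0,1]\to L_2(\nu)$ by $Af(x)=\int_0^xf$. Then $AA^*$ has kernel $\min(x,y)$, so $\sigma_i=s_i(A)^2$.

Each $I\in\mathcal D$ has $b$ children. Select five of largest $\nu$-mass, and let $\omega_I$ be the least of these five masses. Let $I_1,I_2,I_3$ be the first, third and fifth selected children from the left. Let $h_I$ be the continuous function that is $1$ on $I_2$, affine on each of the two children adjacent to $I_2$, and $0$ elsewhere. It vanishes on $I_1$ and $I_3$.

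The derivative $h_I'$ is supported in $I$, is constant on each child, has integral zero, and has squared norm $2b/|I|$. Hence the functions $f_I=(|I|/2b)^{1/2}h_I'$ are orthonormal, and $Af_I=(|I|/2b)^{1/2}h_I$.

If $g$ is affine and $x_i\in I_i$, then $|g(x_2)|\le|g(x_1)|+|g(x_3)|$. Thus $\sum_{i=1}^3|h_I(x_i)-g(x_i)|\ge1$, and the sum of the squares is at least $1/3$. It follows that

$$\int_I(Af_I-g)^2\,d\nu\ \ge\ d_I:=\frac{|I|\,\omega_I}{6b}\qquad\text{for every affine }g.\tag{5}$$

Take any $n$ distinct intervals of $\mathcal D$, listed by nonincreasing length. If $I'$ precedes $I$, then $Af_{I'}$ is affine on $I$. By (5), the squared distance from $Af_I$ to the span of its predecessors is at least $d_I$. The Gram determinant is the product of these squared distances, so (A1) gives $\prod d_I\le\sigma_1\cdots\sigma_n$. By (A2), $\sum_Id_I^q\le\sum_i\sigma_i^q$.

Separating the four heaviest children of $I$ from the others, we obtain

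$$\sum_{I'\text{ child of }I}\big(|I'|\nu(I')\big)^q\le4b^{-q}\big(|I|\nu(I)\big)^q+b\,(6d_I)^q.$$

Summation over $I$ yields $\Psi(\nu)-1\le\Psi(\nu)/2+b\,6^q\sum_i\sigma_i^q$. Since $\nu$ has finite support, $\Psi(\nu)$ is finite, and the claim follows. ◇

The next lemma adapts a standard argument for producing majorizing measures, usually attributed to Fernique.

**Lemma 6.2** *If $\Psi(\nu)\le C$ for all finitely supported probability measures on a nonempty set $F\subset(0,1]$, then $F$ is $p$-thin.*

*Proof.* Fix $n$, and choose one point of $F$ in each interval of $\mathcal D$ of length $b^{-n}$ that meets $F$. Let $\Psi_n$ be the part of $\Psi$ with $|I|\ge b^{-n}$, and let $\nu_n$ maximize $\Psi_n$ over probability measures on the chosen points.

For a chosen point $x$, consider $(1-\varepsilon)\nu_n+\varepsilon\delta_x$. If $\nu_n\{x\}=0$, this perturbation gains at least $(b^{-n}\varepsilon)^q$ and loses $O(\varepsilon)$, which contradicts maximality. So all chosen points have positive mass, and differentiation at $\varepsilon=0$ gives

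$$\sum_{I\ni x,\ |I|\ge b^{-n}}|I|^q\nu_n(I)^{q-1}\le\Psi_n(\nu_n)\le C.$$

The left side depends only on the interval of length $b^{-n}$ that contains $x$, so the bound holds throughout $F$. Since $I\subset B(x,|I|)$,

$$\sum_{j\le n}b^{-jq}\nu_n(B(x,b^{-j}))^{q-1}\le C,\qquad x\in F.$$

Pass to a subsequence that converges weakly to a probability measure $\nu$ on $[0,1]$. Closed balls satisfy $\limsup\nu_n(B)\le\nu(B)$, and $q-1<0$. Fatou's lemma therefore gives $\sum_jb^{-jq}\nu(B(x,b^{-j}))^{q-1}\le C$ on $F$. By monotonicity in the radius, replacing $b$ by $2$ costs only a constant factor. ◇

**Proposition 6.3** *Let $K,\Gamma$ be operators on a separable Hilbert space with $\|K\|_p,\|\Gamma\|_p<\infty$. Suppose that vectors $w_x$, $x\in F\subset(0,1]$, satisfy*

$$\langle w_x,Kw_x\rangle=1,\qquad\langle w_x,\Gamma w_y\rangle=\max(x,y)\,\langle w_x,Kw_y\rangle\qquad(x,y\in F).\tag{6}$$

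*Then $F$ is $p$-thin.*

*Proof.* By separability, $F$ is a countable union of sets on each of which, for some $M,\varepsilon>0$,

$$\|w_x\|\le M,\qquad\|w_x-w_y\|\le\varepsilon,\qquad 2^{1+1/p}\varepsilon M\|K\|_p\le\tfrac12.$$

It suffices to treat one such set, again called $F$. Let $w$ be one of its vectors. Then

$$\eta(x,y):=1-\langle w_x,Kw_y\rangle=\langle w-w_x,Kw\rangle+\langle w_x,K(w-w_y)\rangle=\langle g_x,Dg_y'\rangle,$$

where

$$g_x=\frac1{\sqrt2}\Big(\frac{w-w_x}{\varepsilon},\frac{w_x}M\Big),\qquad g'_y=\frac1{\sqrt2}\Big(\frac wM,\frac{w-w_y}\varepsilon\Big),\qquad D=2\varepsilon M(K\oplus K).$$

Here $\|g_x\|,\|g'_y\|\le1$ and $\|D\|_p\le1/2$, so $|\eta|\le1/2$. By (6),

$$\max(x,y)=\sum_{n\ge0}\langle w_x,\Gamma w_y\rangle\,\eta(x,y)^n
=\sum_{n\ge0}\big\langle w_x\otimes g_x^{\otimes n},\,(\Gamma\otimes D^{\otimes n})(w_y\otimes g_y'^{\,\otimes n})\big\rangle,$$

where $\otimes$ is the Hilbert space tensor product.

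Let $\nu$ be a finitely supported probability measure on $F$. On $L_2(\nu)$, the $n$-th term is the kernel of $A_n^*(\Gamma\otimes D^{\otimes n})A_n'$. Here $A_nf=\int f(x)\,w_x\otimes g_x^{\otimes n}\,d\nu(x)$, and $A'_n$ is defined in the same way from $g'$. Both have Hilbert–Schmidt norm at most $M$. Since $1/q=1/2+1/p+1/2$, (A3) gives

$$\big\|A_n^*(\Gamma\otimes D^{\otimes n})A_n'\big\|_q\le M^2\|\Gamma\|_p\,2^{-n}.$$

Now $\min(x,y)=x+y-\max(x,y)$, and the kernels $x$ and $y$ have rank one and norm at most one. By (A4), applied on the finite-dimensional space $L_2(\nu)$, the eigenvalues in Lemma 6.1 satisfy

$$\sum_i\sigma_i^q\le2+\frac{(M^2\|\Gamma\|_p)^q}{1-2^{-q}}.$$

This bound does not depend on $\nu$, so Lemmas 6.1 and 6.2 apply. ◇

For the constructions we use the dyadic intervals $I_{jl}=[l2^{-j},(l+1)2^{-j})$, $j\ge0$, $l\in\mathbb Z$.

**Lemma 6.4** *Let $F$ be $p$-thin and $c>0$. There are numbers $a_I>0$, indexed by the dyadic intervals $I\subset[0,1)$, such that*

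$$\sum_Ia_I^p<\infty,\qquad\sum_{I:\ \operatorname{dist}(x,I)\le c|I|}\frac{|I|}{a_I}<\infty\quad\text{for every }x\in F.$$

*Proof.* Take $\nu$ as in Definition 3.1. The function $G_\nu$ is lower semicontinuous, so the sets $F_n=\{x\in[0,1]:G_\nu(x)\le n\}$ are compact. They cover $F$. Fix a nonempty $F_n$, and let $\kappa$ be the image of $\nu$ under the nearest point map onto $F_n$, with ties broken to the left. For $x\in F_n$ we have $\kappa(B(x,2r))\ge\nu(B(x,r))$, whence $G_\kappa\le2n$ on $F_n$.

Fix $j$, and write $z_l=\kappa(I_{jl})$ and $\bar z_l=z_{l-1}+z_l+z_{l+1}$. With sums over $z_l>0$, Hölder's inequality gives

$$\sum z_l^q\le\Big(\sum z_l\bar z_l^{\,q-1}\Big)^q\Big(\sum\bar z_l^{\,q}\Big)^{1-q}\le\Big(\sum z_l\bar z_l^{\,q-1}\Big)^q\Big(3\sum z_l^q\Big)^{1-q}.$$

For $x\in I_{jl}$ we have $\kappa(B(x,2^{-j}))\le\bar z_l$. Therefore $\sum z_l^q\le3^{1/p}\int\kappa(B(x,2^{-j}))^{q-1}d\kappa(x)$. Multiplying by $2^{-jq}$ and summing over $j$,

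$$\sum_I(|I|\kappa(I))^q\le3^{1/p}\int G_\kappa\,d\kappa<\infty.\tag{7}$$

Let $I^*$ be the closed $(c+1)|I|$-neighborhood of $I$, and set $a_{n,I}=(|I|\kappa(I^*))^{1-q}$. Each $I^*$ is covered by boundedly many neighboring dyadic intervals of length $|I|$, and $p(1-q)=q$. Hence (7) implies $\sum_Ia_{n,I}^p<\infty$.

If $x\in F_n$ and $\operatorname{dist}(x,I)\le c|I|$, then $B(x,|I|)\subset I^*$, so

$$|I|/a_{n,I}\le|I|^q\kappa(B(x,|I|))^{q-1}.$$

There are boundedly many such $I$ of each length, so these terms sum to at most a constant times $G_\kappa(x)$. Finally, put $a_I^p=|I|^2+\sum_n\varepsilon_na_{n,I}^p$, with $\varepsilon_n>0$ so small that $\sum_Ia_I^p<\infty$. ◇

The following construction stores each dyadic increment of a martingale in a wavelet located slightly later in time. The martingale is then recovered by dyadic chaining, as in the proof of the Rademacher–Menshov theorem.

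Let $\psi$ be a wavelet as in (A6), translated by an integer so that its support lies in $[2,N+1]$ for an integer $N\ge2$. For $I=I_{jl}=[I^-,I^+)$, the function $\psi_I(r)=2^{j/2}\psi(2^jr-l)$ is supported in $[I^++|I|,\ I^++N|I|]$. Let $\mathcal I$ consist of the dyadic intervals with $I^-\ge0$ and $I^++N|I|\le1$.

Let $m$ be as in Theorem 4.3, and write $m(I)=m(I^+)-m(I^-)$. Let $W$ be a standard Brownian motion. Given summable $a_I>0$, define

$$Z_I=\frac{W(m(I^+))-W(m(I^-))}{\sqrt{m(I)}},\qquad X=\sum_{I\in\mathcal I}\sqrt{a_I}\,Z_I\,\psi_I,\tag{8}$$

with $Z_I=0$ if $m(I)=0$. Let $W'(x)$ be $xW(1)$ plus an independent Brownian bridge. Then $W'$ is a Brownian motion on $[0,1]$ with $W'(1)=W(1)$. Define $Y$ by (8) with $W'$ in place of $W$.

**Proposition 6.5** *This Gaussian pair has the following properties.*

(a) *$\sum_i\lambda_{Xi}^p=\sum_i\lambda_{Yi}^p\le\sum_Ia_I^p$ for $0<p\le1$.*

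(b) *$H_X(t)$ is the closed span of $\{W(m(s)):s\le t\}$. Moreover, $\rho_1(t)=m(t)$ and $\rho_2(t)=0$.*

(c) *For $t>0$ there is a partition $\mathcal W(t)\subset\mathcal I$ of $[0,t)$ such that $t-r\le(2N+2)|I|$ whenever $r\in I\in\mathcal W(t)$. If*

$$\Lambda(t):=\sum_{I\in\mathcal W(t)}m(I)/a_I<\infty,$$

*then $W(m(t))=\langle\beta_t,X\rangle$ and $W'(m(t))=\langle\beta_t,Y\rangle$ for some $\beta_t\in L_2[0,t]$ with $\|\beta_t\|^2=\Lambda(t)$. If also $m(t)>0$, then Condition 2.1 holds on $[0,t]$, and $u_1=v_1=\beta_t/\sqrt{m(t)}$ are weight functions.*

(d) *If $a_I=|I|^{1+2\alpha}$, then Condition 4.1 holds with $L$ depending only on $\alpha$ and $\psi$. If also $\alpha$ is not an integer and $\psi\in C^{\lceil\alpha\rceil}$, then $X,Y$ are of class $C^\alpha$ and vanish at $0$.*

*Proof.* (a) The range of $R_{XX}$ lies in the closed span of the orthonormal system $(\psi_I)$. By Jensen's inequality, $\langle R_{XX}^p\psi_I,\psi_I\rangle\le\langle R_{XX}\psi_I,\psi_I\rangle^p\le a_I^p$. Sum over $I$.

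(b), (c) Put $t_j=2^{-j}\max(\lfloor2^jt\rfloor-N,0)$. Then $0=t_0\le t_1\le\cdots<t$ and $t-t_j\le(N+1)2^{-j}$. Also $t-t_j\ge N2^{-j}$ whenever $t_j>0$. Let $\mathcal W(t)$ consist, for all $j\ge1$, of the dyadic intervals of length $2^{-j}$ that tile $[t_{j-1},t_j)$. This partition has the stated distance property.

For $I\in\mathcal W(t)$, the function $\psi_I$ is supported in $[0,t]$, so $Z_I=a_I^{-1/2}\langle\psi_I,X\rangle\in H_X(t)$. By left continuity of $m$,

$$W(m(t))=\sum_{I\in\mathcal W(t)}\sqrt{m(I)}\,Z_I\in H_X(t).\tag{9}$$

The same holds with any $s\le t$ in place of $t$. Conversely, only intervals with $I^+\le t$ contribute to $X$ on $[0,t]$. This identifies $H_X(t)$, and $H_Y(t)$ is identified in the same way.

Since $E[W(x)W'(y)]=xy$, we have

$$E[UV]=E[UW(1)]\,E[VW'(1)]\tag{10}$$

for all $U$ and $V$ in the closed spans of $W$ and $W'$, respectively. Furthermore, $P_tW(1)=W(m(t))$ and $Q_tW'(1)=W'(m(t))$. Thus $P_tQ_t$ is the operator $V\mapsto E[VW'(m(t))]\,W(m(t))$, which has rank at most one and norm $m(t)$. This proves (b). Part (c) follows from (9) and (3), with $\beta_t=\sum_{I\in\mathcal W(t)}(m(I)/a_I)^{1/2}\psi_I$.

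(d) At a given point $r$, at most $N$ terms of each level in (8) are nonzero. Each has $L_2(\Omega)$ norm at most $\|\psi\|_\infty|I|^\alpha$. By (b), the terms with $I^+\le s$ lie in $H_X(s)$. If $I^+>s$ and $\psi_I(r)\ne0$, then $|I|\le r-I^+<r-s$. Summing a geometric series gives Condition 4.1.

For noninteger $\alpha$, let $n=\lfloor\alpha\rfloor$. For $i\le n+1$, the $i$-th derivative of the level $j$ part of (8) has $L_2(\Omega)$ norm at most $C2^{j(i-\alpha)}$ at every point. Hence $X$ has $n$ mean square derivatives, and

$$\|X^{(n)}(r)-X^{(n)}(s)\|\le C\sum_j2^{j(n-\alpha)}\min(1,2^j|r-s|)\le C'|r-s|^{\alpha-n}.$$

Finally, every $\psi_I$ with $I\in\mathcal I$ vanishes at $0$. ◇

**Lemma 6.6** *Let $S'\subset S$. For canonical variables $U_i,V_i$ on $S$, put $\varepsilon_i=\|U_i-P_{S'}U_i\|$ and $\delta_i=\|V_i-Q_{S'}V_i\|$.*

(a) *If the first $k$ canonical pairs exist on $S$, then*

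$$\sum_{i\le k}\big(\rho_i(S)-\rho_i(S')\big)\le\tfrac32\rho_1(S)\sum_{i\le k}(\varepsilon_i^2+\delta_i^2).$$

(b) *If $\Phi(S)<\infty$, then $\Phi(S)-\Phi(S')\le\sum_i\rho_i(S)^2(\varepsilon_i^2+\delta_i^2)$.*

*Proof.* Write $P,Q$ and $P',Q'$ for the projections belonging to $S$ and $S'$, and let $\rho_i=\rho_i(S)$.

(a) The residuals $\tilde U_i=U_i-P'U_i$ and $\tilde V_i=V_i-Q'V_i$ lie in $H_X(S)$ and $H_Y(S)$. By (2), $E[\tilde U_iV_i]=\rho_i\varepsilon_i^2$ and $E[U_i\tilde V_i]=\rho_i\delta_i^2$. Also $|E[\tilde U_i\tilde V_i]|\le\rho_1\varepsilon_i\delta_i$. Therefore

$$\langle U_i,P'Q'V_i\rangle=E[(U_i-\tilde U_i)(V_i-\tilde V_i)]\ge\rho_i-\tfrac32\rho_1(\varepsilon_i^2+\delta_i^2).$$

Sum over $i\le k$ and use the second inequality in (A1).

(b) By Pythagoras' theorem for the Hilbert–Schmidt norm,

$$\|PQ\|_2^2-\|P'Q'\|_2^2=\|(P-P')Q\|_2^2+\|P'(Q-Q')\|_2^2\le\|(P-P')Q\|_2^2+\|P(Q-Q')\|_2^2.$$

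The singular value decomposition of $PQ$ shows that the last two terms equal $\sum\rho_i^2\varepsilon_i^2$ and $\sum\rho_i^2\delta_i^2$. ◇

**Proof of Theorem 3.2** To show that (a) implies (b), it suffices to prove that the attained values of $\rho_k$ form a $p$-thin set for each fixed $k$. For each such value $x$, choose a window $S_x\in\mathcal S$ with $\rho_k(S_x)=x$, together with weight functions $w_x=(u_x,v_x)$ and variables $U_x,V_x$ satisfying (2). Extend the weight functions by zero. If $x\le y$, nestedness and (1) give $S_x\subset S_y$. Equation (2) on $S_y$ then yields

$$E[U_xV_y]=y\,E[U_xU_y],\qquad E[V_xU_y]=y\,E[V_xV_y].$$

Adding these equations and using symmetry gives (6) on $L_2(T_1)\oplus L_2(T_2)$, with

$$K=\frac12\begin{pmatrix}R_{XX}&0\\0&R_{YY}\end{pmatrix},\qquad\Gamma=\frac12\begin{pmatrix}0&R_{XY}\\R_{YX}&0\end{pmatrix}.$$

By (4), $\|K\|_p<\infty$. The maps $A_Xu=\langle u,X\rangle$ and $A_Yv=\langle v,Y\rangle$ into $L_2(\Omega)$ have finite $2p$-quasi-norms, and $R_{XY}=A_X^*A_Y$. Hence $\|\Gamma\|_p<\infty$ by (A3), and Proposition 6.3 applies.

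Now assume (b). Take $a_I$ from Lemma 6.4 with $c=2N+2$, and use (8) with $m(t)=t$. Then $\Lambda(t)<\infty$ for every $t\in F$, so Proposition 6.5 gives (c). Finally, (c) implies (a) by (3). ◇

**Proof of Corollary 3.3** If $G_\nu(x)<\infty$, then $\nu(B(x,r))/r^p\to\infty$ as $r\downarrow0$. For $p=1$, (A5) shows that such points form a Lebesgue null set. For any $p$, they lie in the union over $n$ of the sets

$$\{x:\nu(B(x,r))\ge r^p\text{ for all }r\le1/n\}.$$

For $r\le1/n$, at most $r^{-p}$ disjoint balls of radius $r$ can be centered in the $n$-th set. Its upper box dimension is thus at most $p$, which proves (a).

Let $\tau$ be the continuous part of $df$. For each interval $I$, the set $f^{-1}(I)$ is an interval of $\tau$-measure at most $|I|$. Preimages of Lebesgue null sets are therefore $\tau$-null. Together with $f'(t)\,dt\le d\tau$, this gives (b). Applying the same observation to $\mathcal A\cup\{0\}$ gives $\tau=0$ in (c). ◇

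**Proof for Example 3.4** Let $\kappa$ give mass $2^{-n}$ to each interval of generation $n$. For $x\in F$ and $\ell_{n+1}\le r<\ell_n$, the mass $\kappa(B(x,r))$ is comparable to $2^{-n}$. This gives the dimension $p$, and $2^n\ell_n\to0$ shows that $F$ is null. The ratios $\ell_n/\ell_{n+1}$ exceed $2$ and are bounded, so $G_\kappa(x)$ is comparable to

$$\sum_n(2^n\ell_n^p)^{1/(1+p)}=\sum_n(n+1)^{-\gamma p/(1+p)}.$$

This series converges exactly when $\gamma>1+1/p$. Suppose it diverges, and let $\nu$ be any probability measure. By (A5), for $\kappa$-almost every $x$ the ratio $\nu(B(x,r))/\kappa(B(x,r))$ stays bounded as $r\downarrow0$. At these points $G_\nu(x)=\infty$. ◇

**Proof of Theorem 4.2** Let $U=\langle u,X\rangle$ with $u\in L_2[0,t]$, and let $0<s<t$. If $Z\perp H_X(s)$ has norm one, Fubini's theorem and Condition 4.1 give

$$|E[ZU]|=\Big|\int_s^tu(r)E[ZX(r)]\,dr\Big|\le L(t-s)^\alpha\int_s^t|u(r)|\,dr.\tag{11}$$

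The right side therefore bounds $\|U-P_sU\|$. By Hardy's inequality (A7),

$$\int_0^t\frac{\|U-P_sU\|^2}{(t-s)^{2+2\alpha}}\,ds\le L^2\int_0^t\Big(\frac1{t-s}\int_s^t|u|\Big)^2ds\le4L^2\|u\|^2.$$

The same bound holds for $Y$. Apply Lemma 6.6 to the windows $s<t$ and integrate against $(t-s)^{-2-2\alpha}ds$. This gives the inequality in (a). It also gives (b), by (3), since we may assume $\Sigma(t)<\infty$. Finally,

$$\frac{\rho_k(t)-\rho_k(t-h)}{h^{1+2\alpha}}\le2^{2+2\alpha}\int_{t-2h}^{t-h}\frac{\rho_k(t)-\rho_k(s)}{(t-s)^{2+2\alpha}}\,ds,$$

which tends to zero when $J_\alpha\rho_k(t)<\infty$. ◇

**Proof of Theorem 4.3** Use (8) with $a_I=|I|^{1+2\alpha}$ and a fixed $\psi\in C^{\lceil\alpha\rceil}$. Let $dm$ be the measure that gives mass $m(t)-m(s)$ to $[s,t)$. By Proposition 6.5(c) and Tonelli's theorem,

$$\Lambda(t)\le C\int_{[0,t)}\frac{dm(r)}{(t-r)^{1+2\alpha}}=C\Big(\frac{m(t)}{t^{1+2\alpha}}+(1+2\alpha)J_\alpha m(t)\Big).$$

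If $J_\alpha m(t)<\infty$, Proposition 6.5 thus gives Condition 2.1 and weight functions with $m(t)(\|u_1\|^2+\|v_1\|^2)=2\Lambda(t)$. Condition 2.1 implies attainment, and attainment implies $J_\alpha m(t)<\infty$ by Theorem 4.2. The remaining claims are Proposition 6.5(b) and (d). ◇

**Proof of Theorem 5.1** (a) We may take the index set to be $[0,1]$. Let $\mathcal G$ be the set of intervals on which the first $k$ pairs exist. For $S=[s,t]\in\mathcal G$ and $h<(t-s)/2$, put $S_h=[s+h,t-h]$. Let $L$ be a common Hölder constant of $X$ and $Y$. The argument for (11) gives

$$\|U_i-P_{S_h}U_i\|^2\le L^2h\Big(\int_{S\setminus S_h}|u_i|\Big)^2\le2L^2h^2\int_{S\setminus S_h}u_i^2=o(h^2),$$

and likewise for $V_i$. By Lemma 6.6(a) and (1), $\rho_k(S)-\rho_k(S_h)=o(h^2)$.

Fix $\varepsilon>0$. Let $\mathcal G_n$ consist of those $S\in\mathcal G$ of length greater than $2/n$ for which $\rho_k(S)-\rho_k(S_h)\le\varepsilon h^2$ whenever $h\le1/n$. Then $\mathcal G_n\uparrow\mathcal G$.

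Divide the unit square of endpoint pairs into $n^2$ squares of side $1/n$. If $S,S'\in\mathcal G_n$ lie in the same square, then $S_{1/n}\subset S'$ and $S'_{1/n}\subset S$. Hence $|\rho_k(S)-\rho_k(S')|\le\varepsilon n^{-2}$, and $\rho_k(\mathcal G_n)$ has outer measure at most $\varepsilon$. Lebesgue outer measure is continuous along increasing unions, so the same bound holds for $\rho_k(\mathcal G)$. Let $\varepsilon\downarrow0$.

(b) Choose $\gamma\in(1+2\alpha,2)$ and put $\theta=4^{-1/\gamma}<1/2$. Let $F$ be the Cantor set of points $t=(1-\theta)\sum_{i\ge1}e_i\theta^{i-1}$ with $e_i\in\{0,1\}$, and define $m(t)=\sum_ie_i4^{-i}$ on $F$. If $s<t$ in $F$ first differ at digit $i$, then

$$t-s\ge(1-2\theta)\theta^{i-1},\qquad0<m(t)-m(s)\le\tfrac43\,4^{-i}.$$

Extend $m$ to $[0,1]$ by $m(s)=m(\min(F\cap[s,1]))$. The extension is nondecreasing and left continuous, with $m(0)=0$ and $m(1)=1/3$. It satisfies $m(t)-m(s)\le C(t-s)^\gamma$ for $t\in F$ and $0\le s<t$. Since $\gamma>1+2\alpha$, we have $J_\alpha m<\infty$ on $F$.

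Take $a_I=|I|^{1+2\alpha}$ and $\psi\in C^1$. For $t\ge0$, define $X(t)$ by (8) from $W$ and $m$. Define $X(-t)$ by (8) from $W(1/3+\cdot)-W(1/3)$ and $2m$. Define $Y$ in the same way from $W'$. Both halves vanish at $0$, so the processes are of class $C^\alpha$ on $[-1,1]$.

Let $S=[-s,t]$ with $s,t\ge0$. By Proposition 6.5(b),

$$P_SW(1)=W(m(t))+W(\tfrac13+2m(s))-W(\tfrac13),$$

and the same formula with $W'$ gives $Q_SW'(1)$. By (10), $\rho_1(S)=m(t)+2m(s)$ and $\rho_2(S)=0$. If $s,t\in F$, the bound on $\Lambda$ in the proof of Theorem 4.3 applies to each half. Both projections then have weight functions in $L_2(S)$, and Condition 2.1 holds by (3). Every base four digit is of the form $e+2e'$ with $e,e'\in\{0,1\}$. Hence $m(t)+2m(s)$ takes every value in $(0,1]$ as $s,t$ range over $F$. ◇

## Appendix

The following standard facts are used above. For a bounded operator $A$, put $s_k(A)=\inf\{\|A-A'\|:\operatorname{rank}A'<k\}$ and $\|A\|_r=(\sum_ks_k(A)^r)^{1/r}$, $r>0$. For compact $A$, the $s_k(A)$ are the usual singular values. Facts (A1)–(A3) are covered by Gohberg and Krein (1969) and Simon (2005).

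(A1) For orthonormal systems $(f_i)_{i\le n}$ and $(g_i)_{i\le n}$,

$$\det(\langle Af_i,Af_j\rangle)\le\prod_{i\le n}s_i(A)^2,\qquad\sum_{i\le n}\langle g_i,Af_i\rangle\le\sum_{i\le n}s_i(A).$$

(A2) If nonincreasing nonnegative sequences satisfy $x_1\cdots x_n\le y_1\cdots y_n$ for all $n$, then $\sum x_i^r\le\sum y_i^r$ for all $r>0$.

(A3) If $1/r=1/r_1+1/r_2$ with positive exponents, then $\|AA'\|_r\le\|A\|_{r_1}\|A'\|_{r_2}$. Also $\|A\otimes A'\|_r=\|A\|_r\|A'\|_r$.

(A4) For $0<r\le1$, $\|A+A'\|_r^r\le\|A\|_r^r+\|A'\|_r^r$ (McCarthy, 1967).

(A5) For finite Borel measures $\nu,\kappa$ on $\mathbb R$, the ratio $\nu(B(x,r))/\kappa(B(x,r))$ has a finite limit as $r\downarrow0$ for $\kappa$-almost every $x$ (Mattila, 1995, Chapter 2).

(A6) For each $n\ge1$ there is a real, compactly supported $\psi\in C^n(\mathbb R)$ such that the functions $2^{j/2}\psi(2^j\cdot-l)$, $j,l\in\mathbb Z$, are orthonormal (Daubechies, 1988).

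(A7) Hardy's inequality states that $\int_0^t\big(h^{-1}\int_0^h|f|\big)^2dh\le4\int_0^tf^2$.
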